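# Tolerating Edits in Graph Matching by Optimal Assignments under Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the vertices of two graphs are placed on a weighted tree, an optimal assignment between them can be found in linear time and turned into an edit path. For the Weisfeiler-Lehman tree and almost all graphs, this path is known to be optimal at edit distance zero. We ask up to which distance *any* tree can work when the edits are arbitrary. For almost all graphs on $n$ vertices there are two thresholds, which we determine up to logarithmic factors. A suitable tree gives the exact edit distance up to $n^{1/2}$ edits, and no tree does so beyond. A tree computable in linear time matches almost all vertices correctly up to $n^{3/2}$ edits, and beyond this every tree can be made as bad as a random bijection. We also obtain a canonical labelling of almost all graphs in which no label changes under any $o(\sqrt{n/\log n})$ edits, and show that this is best possible.

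## I. Introduction

A graph in a database is usually compared with many others. It is therefore attractive to process each graph once, on its own, and to keep the comparisons cheap. For the graph edit distance, which is NP-hard, Riesen and Bunke [1] derive an edit path from an optimal assignment of the vertices. Kriege, Giscard, Bause and Wilson [2] showed that such an assignment can be constructed in linear time when its costs are distances in a tree. They use the hierarchy of Weisfeiler-Lehman colours, and a more slowly refining hierarchy was later used in the same way [3].

The guarantee for the edit path in [2] concerns isomorphic graphs. If colour refinement distinguishes all vertices, as it does for almost all graphs [4], the assignment is an isomorphism. The method, however, is meant for graphs that differ, and it leaves the choice of the tree open. How many edits can the best tree tolerate?

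We briefly review related work. Canonical labellings are known for almost all graphs [4] and for randomly perturbed graphs [5]. These results do not relate the labels of a graph to those of its perturbation. Mitzenmacher and Morgan [6] analysed vertex signatures under adversarial edits. At constant density their bound for the signatures of [4] allows about $n^{1/9}$ edits; see [7], which also treats random noise. These signatures do change under edits and are matched by proximity.

The literature on graph alignment allows computations on both graphs jointly. The correlation needed to recover an alignment is known [8], and there are efficient algorithms for random noise [9], [10], [11] and for certain adversarial corruptions [12]. Closer to our setting, Bogdanov and Mossel [13] bound the probability that two parties extract the same string from correlated bits without communicating. Their noise is random and their coordinates are named, whereas our edits are arbitrary and our vertices are anonymous. We know of no earlier bound that applies to all trees, and of no canonical labelling of almost all graphs that is unaffected by a growing number of arbitrary edits.

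*Our contribution.* Each statement below holds for almost all graphs $G$ and concerns the worst graph $H$ within $k$ edits of $G$. The positive statements hold for every optimal assignment. The negative ones hold for a uniformly random optimal assignment, however much time is spent on placing the vertices.

| Edits $k$ | Tree | Outcome | Theorem |
|---|---|---|---|
| $1$ | Weisfeiler-Lehman | edit path of cost $\Omega(n^2)$ | 3 |
| $o(\sqrt{n/\log n})$ | some tree | optimal edit path | 4 |
| $\omega(\sqrt n)$ | every tree | non-optimal edit path, of cost $\Omega(n)$ | 5 |
| $o(n^{3/2}/\log^4 n)$ | a linear time tree | $o(n)$ vertices mismatched | 6 |
| $\omega(n^{3/2}/\sqrt{\log n})$ | every tree | asymptotically the cost of a random bijection | 10 |

For canonical labellings, Theorem 4 determines the first threshold up to a constant factor. The second threshold is a limitation of trees, since the graphs themselves determine almost all of the correspondence up to $o(n^2)$ edits.

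## II. Fundamentals

We fix the notation, define the class of methods and state the inequalities we use. Throughout, $n$ is sufficiently large and $c$ denotes a positive absolute constant, which may change between statements.

### A. Graphs and the edit distance

All graphs are unlabelled, in the sense of having no attributes, and have the vertex set $V=\{1,\dots,n\}$. Let $N=\binom n2$. We identify a graph $G$ with the vector in $\{-1,1\}^N$ that has $G_{uv}=1$ exactly for the edges, and set $G_{vv}=0$. The uniform distribution on graphs is $\mu$. *Almost all* means a set of measure $1-o(1)$.

Let $\delta(G,H)$ be the number of vertex pairs on which $G$ and $H$ differ. An *assignment* is a permutation $\pi$ that matches $v$ in $G$ to $\pi(v)$ in $H$. With unit costs for inserting and deleting edges, its edit path costs $\delta(\pi G,H)$, and
$$\mathit{GED}(G,H)=\min_\pi\delta(\pi G,H).$$

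### B. Tree schemes

A *tree scheme* consists of a tree $T$ with positive edge weights and, for every graph $G$ on $V$, a map $\varrho_G:V\to V(T)$. We only require invariance under isomorphism:
$$\varrho_{\pi G}(\pi(v))=\varrho_G(v).$$
An assignment is *optimal* if it minimises $\sum_v d_T(\varrho_G(v),\varrho_H(\pi(v)))$. We write $\widehat{\mathit{GED}}(G,H)$ for the cost of the edit path of a uniformly random optimal assignment.

The Weisfeiler-Lehman colours of all graphs on $V$ form a tree scheme, for any number of iterations and any weights. Two restrictions in the definition are needed to make the question meaningful. A tree built after seeing both graphs could encode any bijection. Likewise, a tie-breaking rule with access to both graphs could solve the whole problem on a tree with one node.

By invariance, renaming the vertices of $H$ has no effect. In statements about all $H$ with $\mathit{GED}(G,H)\le k$ we may thus assume $\delta(G,H)=\mathit{GED}(G,H)$. The correctly matched vertices are then the fixed points of $\pi$.

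A *labelling* is an invariant family of maps $\varrho_G$ into a set of labels. We regard it as a tree scheme by making the labels the leaves of a star. It is *$k$-stable at $G$* if $\varrho_G$ is injective and $\varrho_H=\varrho_G$ whenever $\delta(G,H)\le k$. For $k=0$ this is the usual notion of a canonical labelling of $G$.

### C. Inequalities on the cube

*Bounded differences* [14]. If a function of $m$ independent variables changes by at most $a$ when one variable changes, it falls at least $t$ below its mean with probability at most $\exp(-2t^2/(ma^2))$.

*Isoperimetry* [15]. For $G\in A$, let $\nu_A(G)$ count the graphs outside $A$ at distance one from $G$, and let $\nu_A=0$ outside $A$. If $\mu(A)\le1/2$, then $\mathbb E\sqrt{\nu_A}\ge c\,\mu(A)\sqrt{\ln(1/\mu(A))}$.

Write $B^{+k}$ for the set of graphs within distance $k$ of a set $B$. For $A=B^{+i}$ we have $\nu_A\le N$, and $\nu_A$ vanishes on $B^{+(i-1)}$. Applying the inequality for $i=1,\dots,k$ gives, for $J\ge1$,
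$$\mu(B^{+k})\le e^{-J}\quad\Longrightarrow\quad\mu(B)\le e^{-ck\sqrt{J/N}}\,\mu(B^{+k}).\tag{1}$$

*Hypercontractivity* [16]. Let $U_tg(G)$ be the expectation of $g$ after each coordinate of $G$ is independently resampled with probability $1-e^{-t}$. Then $\|U_tg\|_2\le\|g\|_{1+e^{-2t}}$. For $0\le g\le1$ this implies
$$\|U_tg\|_2^2\le(\mathbb Eg)^{1+\tanh t}.\tag{2}$$

*Transport* [17]. For probability densities $u,u'$ with respect to $\mu$, let $W(u,u')$ be the least expected distance $\delta$ over all couplings. By duality it is the maximum of $\mathbb E[\psi(u-u')]$ over $1$-Lipschitz functions $\psi$. With $\operatorname{Ent}u=\mathbb E[u\ln u]$,
$$W(u,1)\le\sqrt{N\operatorname{Ent}(u)/2}.\tag{3}$$

## III. Exact matching under a tree metric

We first describe what a tree can enforce. We then construct a tree that is exact up to about $\sqrt n$ edits and show that no tree is exact much further.

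### A. Structural results

Given $G$ and $H$, let $P_v$ be the path in $T$ from $\varrho_G(v)$ to $\varrho_H(v)$. It may consist of a single node.

**Lemma 1.**

1. *For every node $z$, a uniformly random optimal assignment has in expectation at most one fixed point $v$ with $z\in P_v$.*
2. *If the identity is the only optimal assignment, the paths $P_v$ are pairwise node-disjoint.*
3. *For a labelling, suppose that $x$ vertices share their label in $G$ with another vertex, and that $y$ vertices have different labels in $G$ and $H$. Then every optimal assignment moves at most $x+2y$ vertices.*

*Proof.* Let $\pi$ be optimal, and let $I$ be the set of vertices whose path to their partner contains $z$. Replace $\pi$ on $I$ by any bijection $I\to\pi(I)$. The triangle inequality through $z$ shows that the cost does not increase. The new assignment is therefore optimal and all these triangle inequalities are tight, so it has the same set $I$.

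The optimal assignments thus split into classes, each consisting of all bijections between two fixed sets together with a fixed remainder. A uniformly random bijection between two sets has at most one fixed point in expectation, which gives (1). If two paths $P_v$ share a node, their partners can be exchanged, which gives (2).

An optimal assignment uses an edge of $T$ exactly as often as the imbalance between the two graphs on one side of it [2, Lemma 1]. So a leaf holding one vertex of each graph forces these two to be matched. A vertex can therefore be moved only if its label in $G$ is shared, or its label changes, or another vertex changes to its label. This gives (3). ∎

If $\pi$ moves $j\ge2$ vertices, it has at most $j/2$ cycles of length two. The number $m_\pi$ of unordered pairs that it moves hence satisfies
$$jn/3\ \le\ j(2n-j-2)/2\ \le\ m_\pi\ \le\ jn.\tag{4}$$
There are at most $n^j$ such permutations. The next lemma is a standard quantitative form of the asymmetry of random graphs.

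**Lemma 2.** *For almost all $G$, every permutation $\pi$ that moves $j$ vertices satisfies*
$$\delta(\pi G,G)\ge j(2n-j)/4-4j\sqrt{n\ln n}.$$

*Proof.* The left side has mean $m_\pi/2$ and depends on $m_\pi$ coordinates, each of which changes it by at most $2$. It falls $3j\sqrt{n\ln n}$ below its mean with probability at most $n^{-4j}$. Use (4) and sum over all permutations. ∎

We call these graphs *rigid*. If $G$ is rigid, $\delta(G,H)\le k$ and $\pi$ has $f<n$ fixed points, then
$$\delta(\pi G,H)\ge \frac n3-k\qquad\text{and}\qquad\delta(\pi G,H)\ge\frac{n^2-f^2}4-k-o(n^2).\tag{5}$$
The lemma also shows that an optimal edit path moves only $O(k/n)$ vertices.

**Theorem 3.** *Consider the Weisfeiler-Lehman tree with at least two iterations. For almost all $G$, inserting any one edge gives a graph $H$ with $\mathbb E\,\widehat{\mathit{GED}}(G,H)\ge(15/64-o(1))n^2$.*

*Proof.* By Chernoff bounds, almost all graphs have $O(\sqrt{n\ln n})$ distinct degrees, and any two of their vertices have $(1/4+o(1))n$ common non-neighbours. Insert the edge $uw$, and let $v\ne u,w$ be adjacent to $u$ or $w$. Then $v$ keeps its degree, while the sum of the degrees of its neighbours increases. Its two colours agree after one iteration and differ after two, so $P_v$ contains the node representing its degree.

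By Lemma 1, only $O(\sqrt{n\ln n})$ such vertices are fixed in expectation. Hence $\mathbb Ef^2\le(1/16+o(1))n^2$, and (5) applies. ∎

### B. Constructing a stable canonical labelling

We label a graph by aligning it with a template that is only weakly correlated with it. The correlation is strong enough to single out one alignment by a wide margin. It is also so weak that a few edits are unlikely to change the choice of the template.

Decoding to a random codeword is used in [13], and correlated sampling is used to construct partitions with small boundary in [18]. We select the template by the usual race of exponential clocks. The alignment estimate is a version of the union bound in [8] with a margin.

**Theorem 4.** *For $1\le k\le\sqrt{n\ln n}$, the largest fraction of graphs at which a labelling can be $k$-stable is*
$$\exp\Big(-\Theta\big(k\sqrt{\ln n/n}\big)\Big).$$
*In particular, a labelling that is $k$-stable at almost all graphs exists if and only if $k=o(\sqrt{n/\ln n})$. For its tree scheme, almost all $G$ and all $H$ with $\mathit{GED}(G,H)\le k$, every optimal assignment yields an optimal edit path.*

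*Proof.* Let $\rho=30\sqrt{\ln n/n}$. Given $G$, draw a graph $R$ with probability $\prod_e(1+\rho G_eR_e)/2$. For an isomorphism class $\mathcal C$, let $p_G(\mathcal C)$ be the probability that $R\in\mathcal C$. This number is invariant under renaming the vertices of $G$. One edit changes it by a factor of at most $(1+\rho)/(1-\rho)\le e^{3\rho}$.

*The labelling.* For every class $\mathcal C$, fix a representative $R_{\mathcal C}$ and draw an independent exponential variable $E_{\mathcal C}$ of rate one. The *winner* at $G$ is the class minimising $E_{\mathcal C}/p_G(\mathcal C)$. Almost surely it is unique for every $G$.

Let $\mathcal C$ be the winner. If a unique permutation $\sigma$ maximises the inner product $\langle\sigma G,R_{\mathcal C}\rangle$, set $\varrho_G(v)=\sigma(v)$. Otherwise give all vertices the label $0$. This labelling is invariant.

*The alignment has a margin.* Say that $\mathcal C$ *fits* $G$ if it contains a graph $R$ with
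$$\langle G,R\rangle-\langle\pi G,R\rangle\ge\rho n/3\qquad\text{for all }\pi\ne\mathrm{id}.$$
Let $G$ be uniform and draw $R$ as above. For fixed $\pi$ moving $j$ vertices, the left side has mean $\rho m_\pi$. It depends on $m_\pi$ independent pairs $(G_e,R_e)$, each of which changes it by at most $6$. It is thus below $\rho m_\pi/2$ with probability at most
$$\exp(-\rho^2m_\pi/72)\le n^{-4j}.$$
Since $m_\pi/2\ge n/3$, summing over $\pi$ gives
$$\mathbb E_G\sum_{\mathcal C\text{ fits }G}p_G(\mathcal C)\ge1-n^{-5}.\tag{6}$$

*The winner has a margin.* Say that $\mathcal C$ *wins clearly* at $G$ if
$$e^{6\rho k}\,\frac{E_{\mathcal C}}{p_G(\mathcal C)}<\frac{E_{\mathcal C'}}{p_G(\mathcal C')}\qquad\text{for all }\mathcal C'\ne\mathcal C.$$
It is then the winner at every $H$ with $\delta(G,H)\le k$. Write $p=p_G(\mathcal C)$. The left side is exponential with rate $pe^{-6\rho k}$, and the minimum of the right sides is independent of it and exponential with rate $1-p$. So $\mathcal C$ wins clearly with probability
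$$\frac{pe^{-6\rho k}}{pe^{-6\rho k}+1-p}\ge pe^{-6\rho k}.\tag{7}$$

Suppose that a class fitting $G$ wins clearly. The best permutation $\sigma$ then leads all others by at least $\rho n/3>4k$. As $k$ edits change each inner product by at most $2k$, the labelling is $k$-stable at $G$. By (6) and (7), some fixed choice of the clocks achieves this for a fraction of at least $(1-n^{-5})e^{-6\rho k}$ of all graphs. This is the lower bound.

*The upper bound.* Take any labelling and order its labels. Each injective $\varrho_G$ then orders $V$. Let $A_\sigma$ be the set of graphs producing the order $\sigma$, and let $B_\sigma$ consist of those at which the labelling is $k$-stable. The sets $A_\sigma$ are disjoint, and invariance gives $\mu(A_\sigma)\le1/n!$. Since $B_\sigma^{+k}\subseteq A_\sigma$, inequality (1) yields, for every $k$,
$$\sum_\sigma\mu(B_\sigma)\le\exp\big(-ck\sqrt{\ln(n!)/N}\big).$$

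Finally, if the labelling is $k$-stable at $G$ and $\delta(G,H)=\mathit{GED}(G,H)\le k$, the identity is the only assignment of cost zero. ∎

### C. The limit for arbitrary trees

A general tree is more flexible than a stable labelling, because a vertex that changes its position can still be matched correctly by elimination. We show that this gains at most a factor of order $\sqrt{\log n}$.

**Theorem 5.** *Fix a tree scheme and let $2\le k\le n/7$. For all but a fraction $12e^{-ck/\sqrt n}+o(1)$ of the graphs $G$, there is a graph $H$ with $\mathit{GED}(G,H)\le k$ such that $\widehat{\mathit{GED}}(G,H)\ge n/6$ with probability at least $1/2$.*

*Proof.* Let $\Omega$ be the set of graphs $G$ such that the identity is the only optimal assignment for every $H$ with $\delta(G,H)\le k$. By (5), every rigid graph outside $\Omega$ has the claimed property. It remains to bound $\mu(\Omega)$.

For $G\in\Omega$ and $\delta(G,H)\le k$, the paths $P_v$ are disjoint by Lemma 1. In particular, $\varrho_G$ is injective. We use no other property of the scheme apart from invariance.

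Root $T$, attach a new leaf to every node, and move the vertices placed at that node to the leaf. Then expand nodes with more than two children into binary trees. Every old node becomes a connected set of new nodes, so disjoint paths remain disjoint.

For $G\in\Omega$, let $z(G)$ be the first node in postorder that has at least $n/3$ vertices of $G$ below it. Let $S(G)$ be the set of these vertices. Then $n/3\le|S(G)|<2n/3$ and $S(\pi G)=\pi S(G)$.

Let $r=\lfloor k/2\rfloor$, and let $\mathcal F$ be a non-empty intersection of $\Omega$ with a ball of radius $r$. We claim that $S$ takes at most $12$ values on $\mathcal F$.

For a node $z$, let $I_z$ contain the vertices that lie below $z$ in every graph of $\mathcal F$, and let $O_z$ contain those that do so in at least one. We first show that
$$|O_z\setminus I_z|\le1.\tag{8}$$
Two vertices $v,w$ in this difference would define two non-constant functions $\mathcal F\to\{0,1\}$. A subset of $\{0,1\}^2$ on which neither coordinate is constant contains two opposite points. For the corresponding graphs $G,H\in\mathcal F$, both $P_v$ and $P_w$ would use the edge above $z$, a contradiction.

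Now consider the nodes $z=z(G)$ with $G\in\mathcal F$. They satisfy $I_z\subseteq S(G)\subseteq O_z$, so $|I_z|\ge n/3-1$. Any two of these sets $I_z$ are nested or disjoint, and hence at most three are maximal.

Every proper descendant $y$ of such a node has $|I_y|<n/3$. The non-maximal sets therefore all have the same size, namely the integer in $[n/3-1,n/3)$. They are thus disjoint, and there are at most three of them as well.

Fix one of these at most six sets $I$. The nodes $z(G)$ with $I_{z(G)}=I$ lie on a common path to the root. If $z^*$ is the highest, then $I\subseteq S(G)\subseteq O_{z^*}$. By (8), this leaves at most two values of $S(G)$, which proves the claim.

Put $B_S=\{G\in\Omega:S(G)=S\}$. By the claim, $\sum_S\mu(B_S^{+r})\le12$. By invariance, $\mu(B_S^{+r})$ depends only on $|S|$, so
$$\mu(B_S^{+r})\le12\Big/\binom n{|S|}\le e^{-n/4}.$$
Applying (1) with $J=n/4$ and summing over $S$ gives $\mu(\Omega)\le12e^{-ck/\sqrt n}$. ∎

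The best possible approximation factor thus jumps. It is $1$ up to distance $o(\sqrt{n/\log n})$, and it is $\Omega(\sqrt n)$ for most graphs once the distance may be a large constant times $\sqrt n$.

## IV. Approximate matching under a tree metric

We now allow $o(n)$ mismatched vertices. For rigid graphs and $k=o(n^2)$, this is equivalent to an edit path of cost $o(n^2)$.

### A. A linear time scheme

We smooth the first two Weisfeiler-Lehman iterations and round the result. The signature is a variant of the degree profiles used in [19] and [9]. Here it has to withstand arbitrary edits and be rounded without reference to the other graph.

Let $D=\lceil36\ln n\rceil$ and $g=1/(16\sqrt D)$. Define $\phi:\mathbb R\to\mathbb R^D$ by
$$\phi_a(z)=\max\{0,\ 1-|2Dz-(2a-1)|\},\qquad a=1,\dots,D.$$
The function $\phi_a$ is a tent over the interval $[(a-1)/D,a/D]$. At most one coordinate of $\phi(z)$ is non-zero, $\|\phi(z)\|\le1$, and $\phi$ is $2D$-Lipschitz in the Euclidean norm. Put
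$$z_u=\frac1{\sqrt n}\sum_wG_{uw},\qquad X_v=\frac1{\sqrt n}\sum_uG_{vu}\,\phi(z_u).$$
For a fixed offset $\theta\in[0,1)$, the label of $v$ is the vector $(\lfloor X_{v,a}/g+\theta\rfloor)_{a\le D}$.

**Theorem 6.** *Let $k=o(n^{3/2}/\ln^4n)$. There is an offset such that, for almost all $G$ and all $H$ with $\delta(G,H)\le k$, every optimal assignment moves $o(n)$ vertices. The labels, the assignment and the edit path are computed with $O(n^2)$ operations, which is linear in the input size.*

*Proof.* Each pair of vertices contributes to $O(1)$ entries, so the labels take $O(n^2)$ operations. Sorting them identifies the occupied leaves, and the algorithm of [2] then finds the assignment.

*The labels of $G$ are distinct.* By the Berry–Esseen theorem, $z_u$ lies in the middle third of a given tent with probability at least $(0.08-o(1))/D$. For two vertices $u,u'$ these events are independent given $G_{uu'}$, and this coordinate changes their probabilities by $O(n^{-1/2})$. Their covariance is hence $O(1/n)$. By Chebyshev's inequality, in almost all graphs every middle third contains at least $n/(16D)+2$ of the values $z_u$.

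Fix $v\ne w$. For $u\ne v,w$, let $\tilde z_u$ be $z_u$ without the terms for $v$ and $w$. If $G_{vu}\ne G_{wu}$, then $z_u=\tilde z_u$. Up to an error of at most $n^{-1/2}$, the difference $X_{v,a}-X_{w,a}$ therefore equals
$$Y_a=\frac1{\sqrt n}\sum_{u\ne v,w}(G_{vu}-G_{wu})\,\phi_a(\tilde z_u).$$

The event on the middle thirds implies that, for each $a$, at least $n/(16D)$ vertices have $\phi_a(\tilde z_u)\ge1/2$. Condition on any graph $G-v-w$ with the latter property. The $Y_a$ are then independent, because the tents do not overlap. They satisfy
$$\mathbb EY_a^2\ge\frac1{32D},\qquad\mathbb EY_a^4\le3(\mathbb EY_a^2)^2.$$
The Paley–Zygmund inequality gives $|Y_a|\ge2g$ with probability at least $1/12$. This fails for all $a$ with probability at most $(11/12)^D\le n^{-3}$. Summing over $v,w$ shows that almost all graphs have distinct labels, for every offset.

*Few labels change.* Almost all matrices $G$ have operator norm at most $3\sqrt n$ [20]. Fix such a graph with distinct labels and write $k=\varepsilon n^{3/2}$. Let $H$ be any graph with $\delta(G,H)\le k$, and mark its quantities by primes. If $\Phi$ is the matrix with rows $\phi(z_u)$, then
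$$X'-X=\frac{(H-G)\Phi'}{\sqrt n}+\frac{G(\Phi'-\Phi)}{\sqrt n}.$$
The absolute values of the entries of $H-G$ sum to at most $4k$. So the norms of the rows of the first term sum to at most $4\varepsilon n$, and also $\sum_u|z'_u-z_u|\le4\varepsilon n$. Since $\|\phi(z')-\phi(z)\|^2\le4D|z'-z|$, the squared norms of the rows of the second term sum to at most $144D\varepsilon n$. For $s>0$, the number of vertices with $\|X'_v-X_v\|\ge s$ is thus at most
$$\frac{8\varepsilon n}s+\frac{576D\varepsilon n}{s^2}.\tag{9}$$

Any other vertex keeps its label unless a coordinate of $X_v$ lies within $s$ of a rounding boundary. The set of vertices with such a coordinate does not depend on $H$. For a uniformly random offset its expected size is at most $2nDs/g=32D^{3/2}sn$.

With $s=\varepsilon^{1/3}D^{-1/6}$, both this bound and (9) are $O(n(\varepsilon D^4)^{1/3})=o(n)$. By averaging and Markov's inequality, some offset gives $o(n)$ changed labels for almost all $G$ and all $H$ simultaneously. Lemma 1(3) completes the proof. ∎

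### B. The limit for arbitrary trees

About $n^{3/2}$ edits suffice to shift every degree by one standard deviation, so the scheme above cannot be expected to go further. We show that no other invariant does. Concentration of measure is a known obstacle to robust classification [21]. Here a single set of edits must displace almost all vertices, in a way that the assignment cannot repair.

Let $b=\lceil\sqrt n\rceil$ and $M=\lceil n/b\rceil$. Root $T$ and sort the vertices of $G$ by the preorder numbers of their nodes, breaking ties uniformly at random. Cut the sorted sequence into $M$ blocks of size $b$, the last possibly smaller. The *block vector* $\lambda(G)$ records the block $\lambda_v(G)$ of every vertex.

For uniform $G$ the sorted sequence is a uniform permutation, by invariance. For every $I\subseteq V$ of size $j$ and every vector $a$, we therefore have
$$\Pr[\lambda_I(G)=a]\le\frac{b^j}{n(n-1)\cdots(n-j+1)}\le\Big(\frac{eb}n\Big)^j\le n^{-j/3}.\tag{10}$$

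The first lemma says that a tree can follow only a few of the $M^2$ possible moves between blocks.

**Lemma 7.** *For any $G$, $H$ and block vectors of them, there is a set $\Gamma\subseteq\{1,\dots,M\}^2$ of size at most $15M$ with the following property. A uniformly random optimal assignment has in expectation at most $5M$ fixed points $v$ with $(\lambda_v(G),\lambda_v(H))\notin\Gamma$.*

*Proof.* Mark the root and, for both graphs, the node of the first vertex of each block. Let $Z$ be the closure of the marked nodes under lowest common ancestors. Then $|Z|\le4M+1\le5M$. By Lemma 1, the expected number of fixed points whose path meets $Z$ is at most $5M$.

Deleting $Z$ cuts the preorder into at most $|Z|$ intervals, which we call gaps. The vertices of $G$ in one gap belong to a single block, and so do those of $H$.

Consider a component of $T-Z$. By the closure property, it is either a full rooted subtree, or a full rooted subtree with the subtree of one node $z\in Z$ removed. In the first case it lies in one gap. In the second it meets at most two gaps, and it is determined by $z$.

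Hence at most $3|Z|$ ordered pairs of gaps, including equal ones, meet a common component. Each determines at most one pair of blocks. Let $\Gamma$ consist of these pairs. It covers every $v$ whose path avoids $Z$. ∎

We will force each vertex into a short random list of blocks. Inequality (3) alone bounds the price by about $n^{3/2}$ edits. A further factor $\sqrt{\log n}$ is gained because a small amount of noise erases the effect of the lists. To exploit this, we transport along the noise semigroup, following the idea of Otto and Villani [22].

**Lemma 8.** *For a density $u$ and $0\le s\le t$,*
$$W(U_su,U_tu)\le\tfrac12\sqrt{N(t-s)\operatorname{Ent}(U_su)}.$$

*Proof.* Let $G^e$ be $G$ with the coordinate $e$ flipped, and put $\partial_eu(G)=(u(G)-u(G^e))/2$. The operators $\partial_e$ are orthogonal projections. The function $u_\tau=U_\tau u$ is positive for $\tau>0$ and has derivative $-\sum_e\partial_eu_\tau$. Let $F(\tau)=\sum_e\mathbb E|\partial_eu_\tau|$. For a $1$-Lipschitz function $\psi$,
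$$\Big|\frac d{d\tau}\mathbb E[\psi u_\tau]\Big|=\Big|\sum_e\mathbb E[\partial_e\psi\,\partial_eu_\tau]\Big|\le\frac{F(\tau)}2.$$
We use $(x-y)(\ln x-\ln y)\ge2(x-y)^2/(x+y)$ and then the Cauchy–Schwarz inequality to obtain
$$-\frac d{d\tau}\operatorname{Ent}u_\tau=\sum_e\mathbb E[\partial_eu_\tau\,\partial_e\ln u_\tau]\ge\sum_e\mathbb E\frac{2(\partial_eu_\tau)^2}{u_\tau(G)+u_\tau(G^e)}\ge\frac{F(\tau)^2}N.$$
Thus $\int_s^tF^2\le N\operatorname{Ent}u_s$. The claim follows from Cauchy–Schwarz and duality. ∎

Let $1/\ln n\le q\le1/2$. Let $Q$ be the distribution of lists $L=(L_v)_{v\in V}$ in which each $L_v$ contains each of the $M$ blocks independently with probability $q$.

**Lemma 9.** *There is a joint distribution of graphs $G,H$, a block vector $\lambda(H)$ and lists $L$ such that:*

1. *$G$ is uniform and independent of $L$;*
2. *$\lambda_v(H)\in L_v$ for all $v$;*
3. *the density of $L$ with respect to $Q$ has second moment at most $\exp(n^{2/3}/q)$;*
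4. *$\mathbb E\,\delta(G,H)=O(n^{3/2}/\sqrt{q\ln n})$.*

*Proof.* Draw $H$ uniformly, together with its block vector. Put $\lambda_v(H)$ into $L_v$, and add each other block independently with probability $q$. This ensures (2). The joint density of $(H,L)$ with respect to $\mu\times Q$ is
$$f_L(H)=q^{-n}\Pr[\lambda_v(H)\in L_v\text{ for all }v\mid H],$$
where the probability refers to the tie-breaking only. So $L$ has density $\bar f_L=\mathbb E_\mu f_L$, and given $L$, the graph $H$ has density $u_L=f_L/\bar f_L$. Given $L$, couple $H$ optimally with a uniform graph $G$. Then (1) holds, and $\mathbb E\,\delta(G,H)=\mathbb E\,W(u_L,1)$.

For two fixed block vectors $\lambda,\lambda'$,
$$q^{-2n}\,Q[\lambda_v,\lambda'_v\in L_v\text{ for all }v]=q^{-|\{v:\lambda_v=\lambda'_v\}|}\le\sum_{I\subseteq V}q^{-|I|}\,\mathbf 1[\lambda_I=\lambda'_I].$$
Put $g_{I,a}(H)=\Pr[\lambda_I(H)=a\mid H]$. As in [13], we bound the probability of agreement by hypercontractivity. Inequalities (2) and (10) give
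$$\mathbb E_Q\|U_tf_L\|_2^2\le\sum_Iq^{-|I|}\sum_a\|U_tg_{I,a}\|_2^2\le\big(1+q^{-1}n^{-(\tanh t)/3}\big)^n.\tag{11}$$
Letting $t\to\infty$ proves property (3).

Both $U_tf_L$ and $\bar f_L$ have mean one under $\mu\times Q$. Applying Jensen's inequality to each term yields
$$\mathbb E\operatorname{Ent}(U_tu_L)=\mathbb E_{\mu\times Q}[U_tf_L\ln U_tf_L]-\mathbb E_Q[\bar f_L\ln\bar f_L]\le\ln\mathbb E_Q\|U_tf_L\|_2^2.$$
For $0\le t\le1$ we have $\tanh t\ge3t/4$, so by (11) this is at most $n^{1-t/4}/q$.

Let $\ell=\lceil\ln n\rceil$. Apply Lemma 8 to the intervals $[i/\ell,(i+1)/\ell]$, and the transport inequality to $U_1u_L$. By concavity of the square root,
$$\mathbb E\,W(u_L,1)\le\frac12\sum_{i=0}^{\ell-1}\sqrt{\frac{Nn^{1-i/(4\ell)}}{q\ell}}+\sqrt{\frac{Nn^{3/4}}{2q}}=O\Big(\frac{n^{3/2}}{\sqrt{q\ln n}}\Big),$$
since the sum is geometric with ratio bounded away from one. ∎

**Theorem 10.** *Fix a tree scheme and let $k=\omega(n^{3/2}/\sqrt{\ln n})$. For almost all $G$ there is a graph $H$ with $\delta(G,H)\le k$ such that a uniformly random optimal assignment has $o(n)$ fixed points in expectation, and*
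$$\mathbb E\,\widehat{\mathit{GED}}(G,H)\ge(1/4-o(1))\,n^2.$$

*Proof.* Write $k=Kn^{3/2}/\sqrt{\ln n}$ with $K\to\infty$. We may assume $K\le\ln n$. Apply Lemma 9 with $q=1/K$. By Markov's inequality, $\delta(G,H)\le k$ with probability $1-O(K^{-1/2})$.

Draw $\lambda(G)$ with fresh tie-breaking and condition on $(G,\lambda(G))$, which is independent of $L$. For a set $\Gamma$ of at most $15M$ pairs of blocks, let $Y_\Gamma$ count the vertices $v$ with $(\lambda_v(G),i)\in\Gamma$ for some $i\in L_v$.

Under $Q$, this is a sum of independent indicators with mean at most $15Mbq\le16qn$. By the Chernoff bound it exceeds $32qn$ with probability at most $e^{-5qn}$. There are $\exp(O(\sqrt n\ln n))$ sets $\Gamma$, so the $Q$-probability that some $Y_\Gamma$ exceeds $32qn$ is at most $e^{-qn}$. By Lemma 9(3) and Cauchy–Schwarz, the probability under the actual distribution of $L$ is at most
$$\exp\big((n^{2/3}/q-qn)/2\big)=o(1).$$

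With probability $1-o(1)$, therefore, $G$ is rigid, $\delta(G,H)\le k$, and all $Y_\Gamma$ are at most $32qn$. In particular, almost every $G$ occurs in such an outcome. Take the set $\Gamma$ of Lemma 7 for this outcome. Since $\lambda_v(H)\in L_v$, at most $32qn$ vertices have their pair of blocks in $\Gamma$. The number $f$ of fixed points thus satisfies
$$\mathbb Ef\le32qn+5M=o(n).$$
Hence $\mathbb Ef^2=o(n^2)$, and (5) gives the bound on the cost. ∎

A uniformly random bijection has expected cost $(1/4+o(1))n^2$ for almost all $G$. On these pairs the tree therefore gives asymptotically no advantage.

### C. Trees chosen in secret

In Theorems 5 and 10 the graph $H$ depends on the scheme, as it may in any worst-case guarantee. This dependence is necessary. To show this, we combine min-wise hashing [23] with the use of rare subgraphs as anchors [24].

**Theorem 11.** *There is a distribution of labellings such that, for almost all $G$ and every fixed $H$ not isomorphic to $G$, the expected cost of the edit path is $O(\log^2n)\cdot\mathit{GED}(G,H)$, however ties are broken.*

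*Proof.* Let $m=\lceil20\log_2n\rceil+2$. The *pattern* of an ordered $m$-tuple of distinct vertices is the graph it induces on $\{1,\dots,m\}$. Order all patterns uniformly at random. Suppose that the first pattern occurring in a graph belongs to a unique tuple. Then label the vertices of this tuple by their positions, and all others by their adjacencies to it. Otherwise use a constant label.

Two tuples that differ in $j$ positions have equal patterns only if at least $j(m-2)/2$ equations between distinct coordinates hold. Each coordinate occurs in at most two equations, so the probability is at most $2^{-j(m-2)/4}\le n^{-5j}$. Given the first tuple, there are at most $(mn)^j$ choices of the second. By Markov's inequality, in almost all $G$ at most a fraction $n^{-2}$ of the tuples share their pattern. We may also assume that any two vertices agree in their adjacency to at most $0.6n$ others.

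Let $k=\delta(G,H)=\mathit{GED}(G,H)$. At most a fraction $km^2/n^2$ of the tuples contain an edited pair. Call a pattern *bad* if it belongs to such a tuple in either graph, or if it is shared in $G$. The first pattern occurring in at least one of the two graphs is bad with probability $O(km^2/n^2)$. This case contributes $O(km^2)$ to the expected cost.

Otherwise both graphs select the same tuple, and each tuple is selected in this way with at most twice its uniform probability. In expectation, $O(km/n)$ labels then change, and at most $2n^2\cdot0.6^m=o(1/n)$ vertices share a label in $G$. By Lemma 1(3), and since a moved vertex adds at most $n$ to the cost, this case contributes $O(km)$. ∎

## V. Conclusion

For almost all graphs, a fixed tree metric can give the exact edit distance up to $n^{1/2+o(1)}$ edits and an almost correct matching up to $n^{3/2+o(1)}$ edits. Neither exponent can be improved. The Weisfeiler-Lehman tree can fail after one edit, whereas a smoothed form of its first two iterations attains the second exponent in linear time.

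The threshold for stable canonical labellings is determined up to a constant factor. For general trees, gaps of $\log^{1/2}n$ and $\log^{7/2}n$ remain at the two thresholds, and we have not treated sparse graphs. The labelling of Theorem 4 uses exponentially many templates. It is open whether a labelling computable in polynomial time can be stable under a growing number of edits.
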